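# Conditional optimality of the slow rate for polynomial-time matrix completion with arbitrary sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider noisy completion of a $d\times d$ matrix with rank $r$ and bounded entries. The $n$ observed positions come from an arbitrary distribution $\Pi$, and squared error is measured under $\Pi$. Put $\Lambda=n/(rd)$. Exhaustive search attains the fast rate $\Lambda^{-1}$ up to a logarithm, while max-norm relaxation guarantees only the slow rate $\Lambda^{-1/2}$. We show that, if noisy planted constraint satisfaction is hard, no polynomial-time estimator improves the exponent $1/2$.

Under a conjecture of Feldman, Perkins and Vempala, the best polynomial-time error as $d\to\infty$ is $\Lambda^{-1/2}e^{-O(\sqrt{\log\Lambda})}$, for every large fixed $\Lambda$ and every fixed $r\ge\Lambda$. Under a variant of that conjecture with growing arity and alphabet, the same holds for any fixed $K$ when $r\le d^c$, $\Lambda\le r^K$ and $\log\Lambda\le c(\log d)^{1/(\lfloor K/2\rfloor+1)}$, where $c>0$ depends on $K$. The variant thus gives a gap polynomial in $d$ and excludes every rate $\mathrm{poly}(r,\log d)\,d/n$. The lower bounds hold with Gaussian noise, no outliers, known $\Pi$ and no restriction on the rank of the output.

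## 1 Introduction

In applications of matrix completion, the observed positions are seldom uniform, and they often depend on the matrix itself. Fast rates under non-uniform sampling were obtained in [13, 18] and, with outliers, in [14, 23]. These guarantees deteriorate as the sampling distribution moves away from a reference distribution.

For instance, the squared error in Thompson's Theorem 4.4 [23] is, up to logarithms and lower-order terms,
$$\mu^2(\mathbf B^*)\,L\,\frac{rd}{n}+\epsilon .$$
Here $\epsilon$ is the fraction of corrupted labels, $L$ measures the row and column marginals of $\Pi$, and $\mu(\mathbf B^*)$ is a restricted eigenvalue constant. This constant may be infinite, although it plays no role in the minimax rate. We ask what a tractable estimator can guarantee without it. Three points guide the formulation.

(a) *Arbitrary sampling.* As in statistical learning, the error is measured under the distribution that generated the data, and nothing is assumed about that distribution.

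(b) *Improper estimators.* Convex relaxations need not return a matrix of low rank. A lower bound must therefore allow any output. Worst-case hardness of low-rank fitting is not enough.

(c) *The exact exponent.* Max-norm relaxation needs about $rd/\alpha^2$ samples to reach squared error $\alpha$, and exhaustive search needs about $rd/\alpha$. Beyond showing that some gap exists, we want to know whether any exponent smaller than $2$ is tractable.

Section 2 gives the model and the hardness assumptions. Section 3 describes the contributions and earlier work, Section 4 states the results, and Section 5 discusses what remains open. The proofs are in the Supplement.

## 2 Framework

We write $\|\cdot\|_\infty$ for the entrywise maximum norm and $[k]=\{1,\dots,k\}$. The symbol $\lesssim$ hides an absolute constant.

### 2.1 Robust matrix completion with arbitrary sampling

The parameter $\mathbf B^*$ belongs to
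$$\mathcal A(r):=\{\mathbf B\in\mathbb R^{d\times d}:\operatorname{rank}(\mathbf B)\le r,\ \|\mathbf B\|_\infty\le1\}.$$
Positions $X_1,\dots,X_n$ are iid from a distribution $\Pi$ on $[d]^2$. The labels are $y_i=\mathbf B^*_{X_i}+\xi_i$, with independent $\mathcal N(0,1)$ noise. An adversary may then replace $\epsilon n$ labels. We set
$$\|\mathbf V\|_\Pi^2:=\mathbb E_{X\sim\Pi}\mathbf V_X^2,\qquad \Lambda:=\frac n{rd}.$$

An estimator receives the sample, $r$ and $\Pi$, and may output any matrix. In assumptions and conclusions alike, polynomial time allows randomness and polynomial advice. Labels are read to polynomially many bits.

**Definition 2.1.** Given sequences $r=r_d$ and $n=n_d$, an error level $\psi=\psi_d$ is *unattainable in polynomial time* if the following holds with $\epsilon=0$. For every polynomial-time estimator $\hat{\mathbf B}$ and all large $d$, there are $\mathbf B^*\in\mathcal A(r)$ and $\Pi$ such that
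$$\mathbb P\big(\|\hat{\mathbf B}-\mathbf B^*\|_\Pi^2\ge\psi\big)\ge1/4 .$$

### 2.2 Planted constraint satisfaction

Let $\mathcal D$ be the law of a tuple $(\lambda_1,\dots,\lambda_k)$ with each $\lambda_b\in\{\pm1\}^q$. It is *$s$-wise uniform* if any $s$ of the $\lambda_b$ are independent and uniform. Sign vectors are multiplied coordinatewise.

**Definition 2.2.** An instance of $\mathsf{CSP}(\mathcal D,N,M,\gamma)$ is generated as follows. Draw a secret table of independent uniform entries $x_{b,j}\in\{\pm1\}^q$, for $b\in[k]$ and $j\in[N]$. Then publish $\lfloor M\rfloor$ independent constraints
$$\big(j_b,\ \lambda_b\,x_{b,j_b}\big)_{b\in[k]}.$$
The *indices* $j_b$ are iid uniform on $[N]$. The tuple $\lambda$ is uniform with probability $\gamma$ and has law $\mathcal D$ otherwise. We call $\lambda_bx_{b,j_b}$ a *shift*.

A sequence of such problems with $N\to\infty$ is *hard* if every $\mathrm{poly}(N)$-time test has advantage $o(1)$ in distinguishing it from the null model, in which all shifts are independent and uniform.

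> **Assumption 1** (Feldman, Perkins and Vempala [7, Conjecture 1.5]). Let $q=1$. For every fixed $(\tau-1)$-wise uniform $\mathcal D$ and all fixed $\gamma,c>0$, the problem $\mathsf{CSP}(\mathcal D,N,N^{\tau/2-c},\gamma)$ is hard.

The conjecture in [7] uses one set of variables and asks for success probability $2/3$. It implies the form above. Split the variables into $k$ groups and keep the constant fraction of constraints whose $b$th variable lies in group $b$ for every $b$. Multiplying the shifts of a batch by a fresh random table makes that batch an independent instance. A constant advantage can therefore be amplified using constantly many batches.

> **Assumption 2** (Pairwise uniform constraints of growing size). There is $c_0\in(0,1/10)$ such that $\mathsf{CSP}(\mathcal D,N,N^{1+c_0},\gamma)$ is hard whenever $\mathcal D$ is pairwise uniform and samplable in time $\mathrm{poly}(N)$, and $k,q,1/\gamma\le N^{c_0}$.

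Assumption 2 is our extension of the case $\tau=3$. It allows larger constraints but requires only slightly more than $N$ of them. Related refutation hypotheses appear in [1]. The sum-of-squares lower bounds of [15] for refuting pairwise uniform constraints allow growing arity and do not depend on the alphabet size. Proposition 10.1 gives further evidence: typically, any $\sqrt N$ constraints have exactly uniform shifts.

## 3 Contributions and related work

### 3.1 Fast and slow rates

The slow rate for max-norm estimators under general sampling comes from work of Srebro and Shraibman [22], Foygel and Srebro [10], and Cai and Zhou [4]. Cai and Zhou also prove minimax lower bounds over max-norm balls. Those balls contain matrices of rank much larger than $r$, so these bounds do not apply to $\mathcal A(r)$. Guarantees for particular families of highly non-uniform designs are given in [9, 24].

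Theorems 4.2 and 4.3 show, under the stated assumptions and in the stated ranges, that a polynomial-time estimator gains essentially nothing from the rank constraint beyond the max-norm bound it implies.

### 3.2 Computational lower bounds

Hardt, Meka, Raghavendra and Weitz [12], and Chawin and Haviv [5], prove hardness of completion when the output must have low rank. Those results do not restrict improper estimators. Lower bounds for improper *tensor* completion follow from random 3-XOR [2, 8], where each observed entry is one constraint on three variables. A matrix entry involves only two vertices, so this encoding is unavailable. We are not aware of a published reduction that determines the rate of improper matrix completion.

### 3.3 Comments on the proofs

We construct a bounded rank-$r$ matrix and a pattern with $\Delta\gg r$ entries per row. On the pattern, the entries equal $\pm\theta$ with computationally unpredictable signs. The amplitude $\theta$ is nearly $\sqrt{r/\Delta}$, the largest that the max-norm permits. With $n\approx d\Delta^2/r$ samples, each entry has constant signal-to-noise ratio. The error is then of order $\theta^2\approx\sqrt{rd/n}$.

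The construction has three parts.

1. A gadget stores many signs in few real coordinates, using linear measurements whose coefficients are pairwise independent.
2. A tree of gadgets compounds the compression.
3. The noisy constraints are absorbed into the matrix at a small cost in rank, so the final sample has no outliers.

Several ingredients are borrowed. Reducing random constraint satisfaction to improper learning follows [6], and quiet planting is the theme of [16]. The tree and its hybrid argument are modelled on Goldreich, Goldwasser and Micali [11]. The gadget uses the Behrend and Ruzsa–Szemerédi constructions [3, 21] and bent functions [19]. It also writes a centered variable as a sum of two symmetric ones, as in Rubin and Sellke [20].

## 4 Formal results

Let $\Phi$ be the Huber function: $\Phi(x)=x^2/2$ for $|x|\le1$, and $\Phi(x)=|x|-1/2$ otherwise. The max-norm $\|\mathbf B\|_{\max}$ is the minimum, over factorizations $\mathbf B=\mathbf U\mathbf V^\top$, of the product of the largest Euclidean row norms of $\mathbf U$ and $\mathbf V$.

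Let $\hat{\mathbf B}_{\rm rank}$ minimize $\sum_i\Phi(y_i-\mathbf B_{X_i})$ over $\mathcal A(r)$. Let $\hat{\mathbf B}_{\max}$ minimize it over $\{\|\mathbf B\|_\infty\le1,\ \|\mathbf B\|_{\max}\le\sqrt r\}$, which is a semidefinite program. The following benchmarks use standard arguments.

**Proposition 4.1 (Upper bounds).** *Let $\Lambda\ge1$ and $\delta\in(0,1/2)$. For every $\Pi$ and every $\mathbf B^*\in\mathcal A(r)$, with probability at least $1-\delta$,*
$$\|\hat{\mathbf B}_{\rm rank}-\mathbf B^*\|_\Pi^2\lesssim\frac{\log(er\Lambda)}{\Lambda}+\frac{\log(1/\delta)}n+\epsilon,$$
$$\|\hat{\mathbf B}_{\max}-\mathbf B^*\|_\Pi^2\lesssim\frac1{\sqrt\Lambda}+\sqrt{\frac{\log(1/\delta)}n}+\epsilon .$$

For the lower bounds, put
$$\psi_C(\Lambda):=\Lambda^{-1/2}\exp\big(-C\sqrt{\log\Lambda}\big).$$

**Theorem 4.2 (The slow rate is optimal).** *Grant Assumption 1. There is an absolute constant $C$ such that, for all fixed integers $r\ge\Lambda\ge C$ and $n=\Lambda rd$, the error $\psi_C(\Lambda)$ is unattainable in polynomial time.*

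**Theorem 4.3 (Small ranks and growing oversampling).** *Grant Assumption 2. Fix $K>0$ and let $\ell=\lfloor K/2\rfloor+1$. There are $c,C>0$, depending only on $K$ and $c_0$, such that $\psi_C(\Lambda)$ is unattainable in polynomial time whenever*
$$r\le d^c\qquad\text{and}\qquad C\le\Lambda\le\min\Big\{r^K,\ \exp\big(c(\log d)^{1/\ell}\big)\Big\}.$$
*If $r$ and $\Lambda$ are fixed, Assumption 2 is needed only for fixed $\mathcal D$ and fixed $\gamma$.*

**Corollary 4.4.** *Grant Assumption 2.*

*(i) There is $c>0$ such that, for $r=\Lambda=\lfloor d^c\rfloor$ and $\epsilon=0$, exhaustive search has error at most $d^{-c+o(1)}$, while the best polynomial-time error is $d^{-c/2+o(1)}$.*

*(ii) For no constant $A$ does a polynomial-time estimator have error at most $(r\log d)^A\,d/n$, with probability above $3/4$, for all $r,n,\Pi$ and $\mathbf B^*\in\mathcal A(r)$.*

*Proof.* For (i), take $K=1$ and compare with Proposition 4.1. For (ii), take an integer $K>4A$, $r=\lceil\log d\rceil$ and $\Lambda=r^K$. The proposed bound is at most $r^{2A-1-K}$, whereas $\psi_C(\Lambda)=r^{-K/2-o(1)}$. ∎

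When $r\ge\log d$, the distributions in Theorem 4.3 can be taken with all row and column marginals $O(1/d)$; see Remark 7.4. In the notation of [23], this means $L=O(1)$. Under Assumption 2, no tractable estimator can therefore dispense with the constant $\mu(\mathbf B^*)$.

## 5 Discussion

In the ranges of Theorems 4.2 and 4.3, and under their assumptions, max-norm constrained Huber regression is optimal among polynomial-time estimators up to a factor $e^{O(\sqrt{\log\Lambda})}$. The obstruction is the dependence between the sampling distribution and the matrix. Knowing $\Pi$ does not remove it, because the reduction gives $\Pi$ to the estimator.

The lower bounds are conditional, and they do not cover every regime. In particular, we do not determine the polynomial-time rate when $r$ is fixed and $\Lambda\to\infty$, since each level of our tree multiplies the rank. We also do not treat ranks above $d^c$. It would be interesting to derive Theorem 4.3 from Assumption 1 alone.

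## References

1. B. Barak, G. Kindler, D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. ITCS, 2013.
2. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
3. F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
4. T. Cai, W.-X. Zhou. Matrix completion via max-norm constrained optimization. arXiv:1303.0341.
5. D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440.
6. A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC, 2014.
7. V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. arXiv:1311.4821.
8. D. Foster, A. Risteski. Sum-of-squares meets square loss: fast rates for agnostic tensor completion. arXiv:1905.13283.
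9. S. Foucart, D. Needell, R. Pathak, Y. Plan, M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.
10. R. Foygel, N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. COLT, 2011.
11. O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.
12. M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. arXiv:1402.2331.
13. O. Klopp. Noisy low-rank matrix completion with general sampling distribution. *Bernoulli*, 2014.
14. O. Klopp, K. Lounici, A. Tsybakov. Robust matrix completion. arXiv:1412.8132.
15. P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. arXiv:1701.04521.
16. F. Krzakala, L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 2009.
17. N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
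18. S. Negahban, M. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. arXiv:1009.2118.
19. O. Rothaus. On "bent" functions. *J. Combin. Theory A*, 1976.
20. H. Rubin, T. Sellke. On the distributions of sums of symmetric random variables and vectors. *Ann. Probab.*, 1986.
21. I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 1978.
22. N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.
23. P. Thompson. Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.
24. X. Xi, C. L. Yu, Y. Chen. Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. arXiv:2403.00184.

---

# Supplement

## 6 Basic notation and gadgets

**Definition 6.1.** A *$(k,m,\rho,t,\eta)$-gadget* consists of:

- weights $\omega\in\mathbb R^t$ with $\|\omega\|_1\le1$;
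- injections $\pi_b:[m]\times[t]\to[\rho m]$, for $b\in[k]$;
- a random array $\alpha\in\{\pm1\}^{k\times m\times t}$ such that $\sum_a\omega_a\alpha_{b,e,a}=\eta$ for all $(b,e)$, almost surely.

Given $u\in\{\pm1\}^{\rho m}$, its *coefficients* $\lambda_b\in\{\pm1\}^{m\times t}$ are
$$\lambda_{b,e,a}:=\alpha_{b,e,a}\,u_{\pi_b(e,a)}.$$
Its *coefficient law* is the law of $(\lambda_1,\dots,\lambda_k)$ when $u$ is uniform and independent of $\alpha$.

For $\lambda\in\{\pm1\}^{m\times t}$, let $A_b(\lambda)$ be the $m\times\rho m$ matrix with entry $\omega_a\lambda_{e,a}$ in position $(e,\pi_b(e,a))$ and zeros elsewhere. For $z\in\{\pm1\}^m$, let $z\circ\lambda$ denote $\lambda$ with row $e$ multiplied by $z_e$. Every row of $A_b(\lambda)$ has $\ell_1$-norm at most one. If $\lambda_b$ is generated from $u$, then
$$A_b(z\circ\lambda_b)\,u=\eta z. \tag{1}$$

The direct sum of $p$ independent copies of a gadget is a $(k,pm,\rho,t,\eta)$-gadget. Direct sums preserve $s$-wise uniformity of the coefficient law.

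## 7 From gadgets to sampling designs

Fix an integer $\ell\ge1$ and $c_0\in(0,1/2]$. Put $\beta=c_0/2$ and $\zeta=\beta^\ell$.

For each $d$, take $r,n\le d^{O(1)}$ and a $(k,m,\rho,t,\eta)$-gadget samplable in polynomial time, with $2\le\rho\le k$ and $3\rho^\ell m\le r$. The *level-$h$ gadget* is the direct sum of $\rho^{\ell-h}$ copies. Denote its coefficient law by $\mathcal D_h$ and its matrices by $A_b^{(h)}$. Set
$$T=\Big\lfloor\frac r{3\rho^\ell m}\Big\rfloor,\quad \Delta=Tmk^\ell,\quad H=\sum_{h=1}^\ell t^h,\quad D=2^H\Delta,\quad\gamma=D^{-3-16/\zeta}.$$
Note that $\Delta\ge(r/6)(k/\rho)^\ell$ and $D\ge2k^\ell$.

**Proposition 7.1.** *Suppose that $D\le d^{\zeta/8}$. Suppose also that $\mathsf{CSP}(\mathcal D_h,N,N^{1+c_0},\gamma)$ is hard for each $h\in[\ell]$ and every sequence $N\in[d^\zeta,d]$. Then the error*
$$\frac1{1500}\min\Big\{\eta^{2\ell},\ \frac{(k/\rho)^\ell}{\Lambda}\Big\}$$
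*is unattainable in polynomial time.*

### 7.1 The construction

Define
$$N_h=\big\lceil d^{\beta^{h-1}(1-\beta)}\big\rceil\quad(h<\ell),\qquad N_\ell=\Big\lfloor\frac d{DN_1\cdots N_{\ell-1}}\Big\rfloor,\qquad P=N_1\cdots N_\ell .$$
For large $d$, we have $N_h\ge d^{\beta^{h-1}(1-\beta)}$ for every $h\le\ell$. Since $(1-\beta)(1+c_0)>1$, it follows that
$$N_h\ge d^\zeta,\qquad\frac d{2D}\le P\le\frac dD,\qquad\frac d{N_1\cdots N_{h-1}}\le d^{\beta^{h-1}}=o(N_h^{1+c_0}). \tag{2}$$

The matrix consists of $T$ independent blocks placed side by side, each with $d$ rows. We describe one block. Consider the $k$-ary tree of depth $\ell$, whose nodes are words $\nu=b_1\cdots b_h$ over $[k]$.

*Secret tables.* For each $h\in[\ell]$ and each *address* $(b_1,j_1,\dots,b_h,j_h)$, with $b_a\in[k]$ and $j_a\in[N_a]$, draw an independent uniform array $x[b_1,j_1,\dots,b_h,j_h]\in\{\pm1\}^{\rho^{\ell-h}m\times t}$.

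*Rows.* Independently for each row $i\in[d]$, do the following.

1. At each node $\nu$ of depth $h\ge0$, draw a uniform $u_i^\nu\in\{\pm1\}^{\rho^{\ell-h}m}$.
2. At each node of depth $h\ge1$, draw a uniform index in $[N_h]$. The indices along the path to $\nu$ give an address $\mathrm{ad}_i(\nu)$.
3. At each node $\nu$ of depth $h-1<\ell$, generate coefficients $(\lambda^\nu_{i,b})_{b\in[k]}$ from $u_i^\nu$ using the level-$h$ gadget. With probability $\gamma$, replace the whole tuple by a uniform one.
4. For each child $\nu b$, form the shift
$$g_i^{\nu b}=\big(u_i^{\nu b}\circ\lambda_{i,b}^\nu\big)\,x[\mathrm{ad}_i(\nu b)]. \tag{3}$$

A row is *noisy* in this block if any replacement occurred in step 3. The *public data* are all the indices and shifts.

*Columns.* Call an address of depth $\ell$ a *slot*. Fix a slot with leaf $b_1\cdots b_\ell$, let $x_1,\dots,x_\ell$ be the table entries at its prefixes, and fix $e\in[m]$. For arbitrary shifts $g_1,\dots,g_\ell$, consider row $e$ of
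$$A_{b_\ell}^{(\ell)}(g_\ell x_\ell)\cdots A_{b_1}^{(1)}(g_1x_1). \tag{4}$$
This row involves $t$ bits of $g_\ell$, $t^2$ bits of $g_{\ell-1}$, and so on. That is $H$ bits in all, in positions determined by the leaf and $e$.

A *column* $\chi$ consists of a slot, a coordinate $e$, and values for these $H$ bits. Let $v_\chi$ be the corresponding row of (4), so that $\|v_\chi\|_1\le1$. Over all blocks there are $Tk^\ell Pm2^H=DP\le d$ columns. We pad with zero columns.

*The design.* For each leaf $\nu$ and each $e\in[m]$, the public data of row $i$ select one column $\chi(i,\nu,e)$. Let $\Omega$ be the set of positions $(i,\chi(i,\nu,e))$ over all blocks, and let $\Pi$ be uniform on $\Omega$. Then $|\Omega|=d\Delta$. The *sign* of such a position is $u_i^\nu(e)$.

If row $i$ is not noisy, applying (1) and (3) at each level gives
$$\langle v_{\chi(i,\nu,e)},u_i^\varnothing\rangle=\eta^\ell\,u_i^\nu(e). \tag{5}$$

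### 7.2 A low-rank matrix with the prescribed signs

In each block, form the bipartite graph joining each row to its $k^\ell$ slots. Put
$$G=\Big\lfloor\frac{\zeta\log d}{4\log D}\Big\rfloor\ge2 .$$
A row is *discarded* in that block if it lies on a cycle containing at most $G$ rows. This can be decided from the public data in polynomial time.

**Lemma 7.2.** *A given row is discarded in a given block with probability at most $d^{-\zeta/2}$. For $0<\theta\le\eta^\ell$, with probability $1-o(1)$ there is $\mathbf B^*\in\mathcal A(r)$ with the following entries on $\Omega$: zero on discarded rows, and $\theta$ times the sign of the position on all other rows.*

*Proof.* By (2), $dk^\ell/P\le D^2$.

Consider a cycle with $s$ rows through a given row. There are at most $d^{s-1}k^{\ell s}$ choices for the other rows and for the leaves of its slots. Expose the rows in order. Each intermediate row must use one prescribed slot, which has probability $1/P$. The last row must use prescribed slots at two different leaves, which has probability at most $1/(PN_\ell)$. The expected number of such cycles is therefore at most $D^{2s-1}/N_\ell$. Summing over $s\le G$ gives at most $D^{2G}/N_\ell\le d^{-\zeta/2}$.

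A row is noisy with probability at most $\gamma k^\ell\le\gamma D$, independently of the indices and of the other rows. Consider sequences of $G$ distinct noisy rows in which consecutive rows share a slot. Since $G\ge\zeta\log d/(8\log D)$, their expected number is at most
$$d(\gamma D^3)^G=dD^{-16G/\zeta}\le d^{-1}.$$
As $T=o(d)$, with probability $1-o(1)$ no block contains such a sequence. On this event, the noisy rows that are not discarded form a forest with their slots.

We now define one block of $\mathbf B^*$. Discarded rows are zero. On rows that are neither noisy nor discarded, set
$$\mathbf B^*_{i\chi}=\theta\eta^{-\ell}\langle v_\chi,u_i^\varnothing\rangle .$$
These rows have entries in $[-1,1]$ and span at most $\rho^\ell m$ dimensions. By (5), they have the required values on $\Omega$.

For the remaining rows, fix $e\in[m]$ and consider their positions in $\Omega$ among columns with coordinate $e$. This graph is obtained from the forest by splitting slots into columns, so it is also a forest. Root each tree and assign unit vectors in $\mathbb R^2$ to its vertices, choosing each child's vector to have the required inner product $\pm\theta$ with its parent's. Give isolated columns any unit vector. All the inner products together form a matrix of rank at most two with entries in $[-1,1]$. Doing this for every $e$ adds at most $2m$ to the rank.

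The total rank is at most $T(\rho^\ell m+2m)\le r$. ∎

### 7.3 The signs are unpredictable

**Lemma 7.3.** *Choose a target block, row $i$, leaf $\nu$ and coordinate $e$ uniformly at random. Given the target, the public data and the signs of all other positions, a polynomial-time algorithm predicts $u_i^\nu(e)$ with probability at most $1/2+o(1)$.*

*Proof.* Let $\nu_0=\varnothing,\nu_1,\dots,\nu_\ell=\nu$ be the path to the target leaf. In the target block, put
$$R_h=\{i':\mathrm{ad}_{i'}(\nu_{h-1})=\mathrm{ad}_i(\nu_{h-1})\}.$$
Thus $[d]=R_1\supset R_2\supset\dots\supset R_\ell\ni i$.

Let $\mathsf H_0$ be the true experiment. Obtain $\mathsf H_h$ from $\mathsf H_{h-1}$ by replacing $g_{i'}^{\nu_{h-1}b}$ with an independent uniform array, for every $i'\in R_h$ and $b\in[k]$.

The target sign enters the algorithm's input only through $g_i^\nu$. The success probability in $\mathsf H_\ell$ is therefore exactly $1/2$. It remains to compare $\mathsf H_{h-1}$ and $\mathsf H_h$.

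The set $R_h$ depends only on indices of depth below $h$. By (2) and Markov's inequality, $|R_h|\le N_h^{1+c_0}$ with probability $1-o(1)$. Take a planted or null instance of $\mathsf{CSP}(\mathcal D_h,N_h,N_h^{1+c_0},\gamma)$, and assign one constraint $(j_b,\tilde g_b)_{b\in[k]}$ to each $i'\in R_h$. Use $j_b$ as the index of row $i'$ at $\nu_{h-1}b$. Draw $u_{i'}^{\nu_{h-1}b}$ uniformly, and use $u_{i'}^{\nu_{h-1}b}\circ\tilde g_b$ as the shift.

The rest of the experiment can be simulated without the secrets of the instance, for two reasons:

- The table entries at the addresses $(\mathrm{ad}_i(\nu_{h-1}),b,j)$ occur only in the shifts just assigned.
- For $i'\in R_h$, the vector $u_{i'}^{\nu_{h-1}}$ occurs elsewhere only in $g_{i'}^{\nu_{h-1}}$. If $h=1$, this shift does not exist. If $h>1$, it has already been replaced, because $R_h\subset R_{h-1}$.

A planted instance produces $\mathsf H_{h-1}$ and a null instance produces $\mathsf H_h$. The simulator knows the target sign, so it can check the prediction. It runs in time $\mathrm{poly}(d)=\mathrm{poly}(N_h)$. By hardness, the two success probabilities differ by $o(1)$. Since $\ell$ is fixed, the lemma follows. ∎

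### 7.4 Proof of Proposition 7.1

Set
$$\theta^2=\min\Big\{\eta^{2\ell},\frac{d\Delta}{25n}\Big\}.$$
The error level in the proposition is at most $\theta^2/10$. Suppose that, for infinitely many $d$, some polynomial-time estimator has error below $\theta^2/10$ with probability above $3/4$ on every instance.

We build a predictor for Lemma 7.3. From its input, it computes $\Pi$ and the values prescribed by Lemma 7.2 at every position of $\Omega$ except the target. It simulates $n$ observations, using mean zero at the target. It then runs the estimator and returns the sign of the estimate at the target.

First suppose that the true mean were used at the target. The estimator's input would then be independent of the choice of target, and with probability $1-o(1)$ it would come from some $\mathbf B^*\in\mathcal A(r)$. A wrong sign on a row that is not discarded costs at least $\theta^2$ in squared error. The prediction would therefore be wrong with probability at most $1/4+1/10+o(1)$.

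Changing the mean at the target to zero changes the law of the sample by a Kullback–Leibler divergence of at most $n\theta^2/(2d\Delta)\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$. The predictor is thus wrong with probability at most $0.45+o(1)$, contradicting Lemma 7.3. ∎

**Remark 7.4 (Marginals).** Every row has $\Pi$-mass $1/d$. Given the tables, the $H$ bits of $\chi(i,\nu,e)$ are uniform. Indeed, the level-$h$ bits are multiplied by distinct coordinates of $u_i^{\nu_{h-1}}$, a vector that appears in no deeper shift. Each column degree is therefore binomial with mean $d/(P2^H)\le2\Delta$. By Chernoff's bound, all degrees are $O(\Delta+\log d)$ with probability $1-o(1)$. Since $\Delta\ge r/6$, all column marginals are $O(1/d)$ when $r\ge\log d$.

## 8 A nearly optimal gadget

To reach the exponent $1/2$, Proposition 7.1 requires $\eta\approx k^{-1/2}$ and $\rho=k^{o(1)}$.

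**Proposition 8.1.** *For an even integer $\kappa\ge6$, put*
$$k=2^{\kappa^2},\quad m=2^{\kappa^2-3\kappa},\quad\rho=2^{6\kappa},\quad t=\kappa^2+3,\quad\eta=\tfrac13k^{-1/2}.$$
*The following gadgets exist and can be sampled in time $\mathrm{poly}(k)$:*

*(i) a $(k,m,\rho,t,\eta)$-gadget with pairwise uniform coefficient law;*

*(ii) a $(km,1,\rho m,t,\eta)$-gadget with 3-wise uniform coefficient law.*

### 8.1 The triple system

Let $Q=2^\kappa$ and identify $[k]$ with $\{0,\dots,Q-1\}^\kappa$. The squared Euclidean norm takes at most $\kappa Q^2\le2^{3\kappa}$ values on this set. So it contains a subset $S$ of size $m$ lying on one sphere.

Let $V_1,V_2,V_3$ be disjoint copies of $\{0,\dots,4Q-1\}^\kappa$. For $b\in[k]$ and $s\in S$, form the triple
$$(b+s,\ b+2s,\ b+3s)\in V_1\times V_2\times V_3,$$
and give it *color* $b$. Triples of the same color are disjoint.

**Lemma 8.2.** *(a) A triple of color $b$ has at most one vertex covered by the triples of any other color $b'$. In particular, two triples share at most one vertex.*

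*(b) No three triples meet pairwise in three distinct vertices.*

*Proof.* (a) Suppose that $b+is=b'+is_i$ and $b+js=b'+js_j$, with $i<j$. Then $js_j=is_i+(j-i)s$. Strict convexity of the ball forces $s=s_i$, and hence $b=b'$.

(b) The three vertices must lie in different parts. After relabelling the triples,
$$b_1-b_2=s_2-s_1,\qquad b_2-b_3=2(s_3-s_2),\qquad b_3-b_1=3(s_1-s_3).$$
Adding gives $2s_1=s_2+s_3$. So $s_1=s_2=s_3$, and the triples coincide. ∎

### 8.2 The random array

Put $w=\kappa^2/2+1$ and $W=2^w$, so that $2/W=k^{-1/2}$ and $t=2w+1$.

*Biased, uncorrelated signs.* Choose a bijection $b\mapsto\bar b$ from the colors to $\mathbb F_2^{w-1}\times\mathbb F_2^{w-1}$. On this space let $F(x,x')=\langle x,x'\rangle$. Draw an independent uniform element $y_v$ of the space for each $v\in V_1$. For a triple $f$ with color $b$ and first vertex $v$, set
$$\sigma_f=(-1)^{F(y_v+\bar b)}.$$
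Then $\mathbb E\sigma_f=2/W$. For $b\ne b'$, the function $F(y+\bar b)+F(y+\bar b')$ is affine and nonconstant in $y$. Hence
$$\mathbb E\,\sigma_f\sigma_{f'}=0\quad\text{whenever }f\ne f'\text{ meet in }V_1. \tag{6}$$

*Cancelling the fluctuation.* Given all the signs, draw integers $U_f$ independently. If $\sigma_f=1$, take $U_f$ uniform on $\{W/2-1,\dots,W-1\}$. Otherwise take it uniform on $\{0,\dots,W/2-2\}$. Since $\mathbb P(\sigma_f=1)=1/2+1/W$, the variable $U_f$ is uniform on $\{0,\dots,W-1\}$. So is
$$U'_f:=U_f+1-\sigma_fW/2,$$
because it equals $U_f+W/2+1$ reduced modulo $W$.

Define $\varphi_f,\varphi'_f\in\{\pm1\}^w$ by the signed binary expansions
$$\frac{2U_f+1}W-1=\sum_{j=1}^w2^{-j}\varphi_{f,j},\qquad\frac{2U'_f+1}W-1=\sum_{j=1}^w2^{-j}\varphi'_{f,j}.$$
Each of $\varphi_f$ and $\varphi_f'$ is uniform, and
$$\sigma_f-\sum_j2^{-j}\varphi_{f,j}+\sum_j2^{-j}\varphi'_{f,j}=\sigma_f+\frac2W(U_f'-U_f)=k^{-1/2}. \tag{7}$$

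### 8.3 Proof of Proposition 8.1

Set $\alpha_f=(\sigma_f,\varphi_f,\varphi'_f)$ and
$$\omega=\tfrac13\big(1,\ (-2^{-j})_{j\le w},\ (2^{-j})_{j\le w}\big).$$
Give one coordinate of $u$ to each vertex of $V_1$, and $w$ coordinates to each vertex of $V_2\cup V_3$. This uses
$$t(4Q)^\kappa=(\kappa^2+3)2^{\kappa^2+2\kappa}\le\rho m$$
coordinates. Attach the three parts of $\alpha_f$ to the three vertices of $f$.

By (7), grouping the triples by color gives a gadget with the parameters in (i). Putting each triple in its own group gives the parameters in (ii). It remains to check uniformity.

Write $\alpha_{f,v}$ for the part of $\alpha_f$ attached to $v$. The coefficients of a family of triples are the products $\alpha_{f,v}u_v$, where the $u_v$ are independent and uniform. At each vertex shared within the family, choose one reference triple $f$, and form the *ratios* $\alpha_{f,v}\alpha_{f',v}$ with the other triples $f'$ through $v$. The coefficients are jointly uniform if all these ratios are jointly uniform. Note also that the families $(\alpha_f)_{f\ni v}$, for different $v\in V_1$, are independent.

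*(i)* Take all triples of two colors. By Lemma 8.2(a), they split into isolated triples and pairs meeting in one vertex. These components are vertex-disjoint, hence independent. If a pair meets in $V_1$, its ratio is uniform by (6). Otherwise its two triples have different first vertices, and the ratio is a product of independent uniform vectors.

*(ii)* Take three triples. Suppose first that they have a common vertex, which is then their only shared vertex. If it lies in $V_1$, the two ratios and their product have mean zero by (6), so the ratios are jointly uniform. If it lies in $V_2\cup V_3$, the three attached parts are independent and uniform.

Otherwise, by Lemma 8.2(b), there are at most two shared vertices, each lying in exactly two triples. At most one of them lies in $V_1$, and its ratio is uniform by (6). A shared vertex in $V_2\cup V_3$ belongs to a triple that shares no other vertex. That triple's array is independent of the other two arrays. The ratio at this vertex is therefore uniform and independent of any other ratio. ∎

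## 9 Proofs of Theorems 4.2 and 4.3

Fix $\ell$. In this section $C'$ denotes a constant depending only on $\ell$.

Put $x=\sqrt{\log_2\Lambda/(2\ell)}$, and let $\kappa$ be the smallest even integer that is at least $\max\{6,x+3\}$. Use the parameters of Proposition 8.1. Since $\kappa^2-3\kappa\ge x^2$,
$$\frac{(k/\rho)^\ell}{\Lambda}\ge k^{-\ell}\ge\eta^{2\ell}.$$
Since $\kappa\le x+6$, for $\Lambda\ge2$ we also have
$$\frac{\eta^{2\ell}}{1500}\ge\psi_{C'}(\Lambda),\qquad3\rho^\ell m\le\Lambda^{1/(2\ell)}e^{C'\sqrt{\log\Lambda}},\qquad t\le C'\log\Lambda. \tag{8}$$
Both theorems therefore follow once the hypotheses of Proposition 7.1 are verified.

### 9.1 Proof of Theorem 4.3

Use gadget (i), with $c_0$ from Assumption 2. Since $2\ell>K$ and $r\ge\Lambda^{1/K}$, (8) gives $3\rho^\ell m\le r$ when $\Lambda$ is large enough. Moreover, $D\le rk^\ell2^H$, so
$$\log D\le\log r+C'(\log\Lambda)^\ell\le(c+C'c^\ell)\log d .$$
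Choose $c$ so small that $1/\gamma=D^{3+16/\zeta}\le d^{c_0\zeta}$. In particular, $D\le d^{\zeta/8}$.

Each $\mathcal D_h$ is pairwise uniform. Its arity is $k\le D$, and its word length is at most $tr\le6D$. The arity, the word length and $1/\gamma$ are thus at most $N^{c_0}$ whenever $N\ge d^\zeta$. Assumption 2 supplies the required hardness.

If $r$ and $\Lambda$ are fixed, so are $\gamma$ and all the $\mathcal D_h$. ∎

### 9.2 Proof of Theorem 4.2

We first pass from Boolean constraints to larger alphabets.

**Lemma 9.1.** *Grant Assumption 1. Let $\mathcal D$ be a fixed 3-wise uniform law with words in $\{\pm1\}^q$. Put $J=2^q-1$ and $c_0=1/(3J)$. Then $\mathsf{CSP}(\mathcal D,N,N^{1+c_0},\gamma)$ is hard for every fixed $\gamma>0$.*

*Proof.* Write signs additively, as elements of $\mathbb F_2$. Let $\mathbf S$ be the $q\times J$ matrix whose columns are all the nonzero vectors of $\mathbb F_2^q$. Every nonzero word in its row space has weight $(J+1)/2$.

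Draw $\lambda\sim\mathcal D$. Independently for each $b$, draw $z_b\in\mathbb F_2^J$ uniformly subject to $\mathbf Sz_b=\lambda_b$. Let $\mathcal D'$ be the resulting Boolean law.

Consider a Fourier coefficient of $\mathcal D'$ at a nonzero frequency $(\xi_b)_b$. It vanishes unless every $\xi_b$ lies in the row space of $\mathbf S$. By 3-wise uniformity, it also vanishes unless at least four of the $\xi_b$ are nonzero. So every nonvanishing coefficient has weight at least $2J+2$. By Assumption 1, $\mathsf{CSP}(\mathcal D',N_0,N_0^{J+1/2},\gamma)$ is hard.

Take $N_0=\lceil N^{1/J}\rceil$ and transform each constraint as follows. Read the $J$ indices in group $b$ as a single index $j_b\in[N_0^J]$. Apply $\mathbf S$ to the $J$ shifts in that group, and add the entry $x'_{b,j_b}$ of a fresh uniform table. Drop the constraint if some $j_b$ exceeds $N$, which happens with probability $o(1)$.

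This maps planted instances to planted instances for $\mathcal D$, with the same $\gamma$ and a uniform table. It maps null instances to null instances. With probability $1-o(1)$, at least $N^{1+c_0}$ constraints remain. ∎

Now take $\ell=1$ and gadget (ii). Its values of $k/\rho$, $\rho m$, $t$ and $\eta$ are those of gadget (i), so the bounds above still apply. For $\Lambda$ above an absolute constant, (8) gives $3\rho m\le\Lambda\le r$.

Choose $c_0$ from Lemma 9.1, with $q=t$. Since $r$ and $\Lambda$ are fixed, so are $D$ and $\gamma$. The hypotheses of Proposition 7.1 therefore hold. Its error bound does not depend on $c_0$, so the constant in Theorem 4.2 is absolute. ∎

## 10 Appendix

### 10.1 Proof of Proposition 4.1

For $\|\mathbf B\|_\infty\le1$, put
$$Z_i(\mathbf B)=\Phi(\xi_i+\mathbf B^*_{X_i}-\mathbf B_{X_i})-\Phi(\xi_i).$$
Since $\Phi$ is 1-Lipschitz, $|Z_i|\le2$ and $\mathbb EZ_i^2\le\|\mathbf B-\mathbf B^*\|_\Pi^2$. The even function $x\mapsto\mathbb E\Phi(\xi+x)$ has second derivative $\mathbb P(|\xi+x|\le1)$, which is bounded below on $[-2,2]$. Hence $\mathbb EZ_i\ge c\|\mathbf B-\mathbf B^*\|_\Pi^2$.

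We use the inequality $\|\mathbf B\|_{\max}\le\sqrt{\operatorname{rank}\mathbf B}\,\|\mathbf B\|_\infty$ from [17]. It shows that $\mathbf B^*$ is feasible for both programs. Each corrupted label changes a loss difference by at most $4$. Both estimators therefore satisfy $n^{-1}\sum_iZ_i(\hat{\mathbf B})\le4\epsilon$.

*Max-norm constraint.* By Grothendieck's inequality, the unit max-norm ball lies in twice the convex hull of the rank-one sign matrices [22]. There are at most $2^{2d}$ such matrices. Symmetrization, contraction and the bounded differences inequality give, with probability at least $1-\delta/2$,
$$\sup_{\mathbf B}\Big(\mathbb EZ_1(\mathbf B)-\frac1n\sum_iZ_i(\mathbf B)\Big)\lesssim\sqrt{\frac{rd}n}+\sqrt{\frac{\log(1/\delta)}n},$$
where the supremum is over the feasible set. This proves the second bound.

*Rank constraint.* Take a maximum-volume basis among the rows of $\mathbf B\in\mathcal A(r)$. Cramer's rule gives $\mathbf B=\mathbf U\mathbf V^\top$, where both factors are $d\times r$ with entries in $[-1,1]$. Hence $\mathcal A(r)$ has a $\Lambda^{-1}$-net in $\|\cdot\|_\infty$ of size at most $(Cr\Lambda)^{2rd}$.

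By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every net point satisfies
$$\frac1n\sum_iZ_i(\mathbf B)\ge\frac c2\|\mathbf B-\mathbf B^*\|_\Pi^2-C\,\frac{rd\log(er\Lambda)+\log(1/\delta)}n .$$
Moving to the nearest net point changes each side by $O(1/\Lambda)$. This proves the first bound. ∎

### 10.2 Local uniformity of the planted problem

The following standard expansion argument (compare [15]) supports Assumption 2. It is not used in the proofs above.

**Proposition 10.1.** *Let $\mathcal D$ be pairwise uniform, with $k\le N^{c_0}$, $M\le N^{1+c_0}$ and $c_0<1/10$. With probability $1-o(1)$ over the indices, the shifts of every set of at most $\sqrt N$ constraints are independent and uniform. This holds for every $q$ and $\gamma$.*

*Proof.* Call a set of $s$ constraints *bad* if each member has at least three positions $b$ at which its index is shared with another member. A bad set contains at least $p=\lceil3s/2\rceil$ indices that repeat an earlier index in the same position. For $s\le\sqrt N$, the expected number of bad sets is at most
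$$\binom Ms\binom{ks}p\Big(\frac sN\Big)^p\le\Big(\frac{eM}s\Big)^s\Big(\frac{2ks}N\Big)^{3s/2}\le\big(8N^{5c_0/2-1/4}\big)^s .$$
The sum over $s\ge1$ is $o(1)$.

Suppose there are no bad sets of these sizes. Then every set of at most $\sqrt N$ constraints has a member with at most two shared positions. Its shifts at those positions are masked by pairwise uniform coefficients. Its other shifts are masked by table entries used nowhere else in the set. Its shifts are therefore uniform and independent of the rest. Remove that member and repeat. ∎
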